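# A short proof of strong convergence for four parameter proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a maximal monotone operator on a real Hilbert space with at least one zero. We give a short proof that the iteration $x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n$, with convex weights $\alpha_n,\lambda_n,\gamma_n$, converges strongly to the zero of $A$ nearest to $u$. The assumptions are that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, $\liminf\gamma_n>0$, and that $\|e_n\|$ is summable or $o(\alpha_n)$. This is the main theorem of Boikanyo and Moroşanu (2011), in the stronger form due to Wang and Cui (2012). The proof rests on one inequality: an exact step that fails to contract the distance to the solution must land in the ball about $u$ that just touches the set of zeros, and must have a small residual. No preliminary bound on the iterates, asymptotic regularity, reduction to an error-free iteration, or lemma of Maingé type is needed. The same argument treats the generalized regularization method of Boikanyo and Moroşanu.

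**Keywords:** Proximal point algorithm, Halpern iteration, regularization method, maximal monotone operator, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to2^H$ is maximal monotone. That is, $\langle y-y',a-a'\rangle\ge0$ whenever $a\in Ay$ and $a'\in Ay'$, and no pair can be added to the graph of $A$ without violating this inequality. We wish to approximate a point of
$$F:=A^{-1}(0),$$
which is assumed to be nonempty.

The proximal point algorithm of Martinet [12] and Rockafellar [14] does this by iterating the resolvents $J_\beta=(I+\beta A)^{-1}$. Güler [9] showed that its convergence may be only weak. One remedy is to pull each iterate slightly towards a fixed vector $u$, as in the algorithm of Yao and Noor [20],
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\qquad n\ge0. \tag{1}$$
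Here and below,
$$\alpha_n\in(0,1),\qquad \lambda_n,\gamma_n\in[0,1],\qquad \alpha_n+\lambda_n+\gamma_n=1,\qquad \beta_n>0.$$
The errors $e_n\in H$ will satisfy one of the conditions
$$\text{(E1)}\quad\sum_{n=0}^\infty\|e_n\|<\infty,\qquad\qquad\text{(E2)}\quad\|e_n\|/\alpha_n\to0,$$
which come from [14] and [4], respectively.

Boikanyo and Moroşanu [5, Theorems 1–4] proved strong convergence of (1) under four sets of hypotheses. Except when $\beta_n\to\infty$, their proofs compare consecutive steps, and so restrict the variation of the parameters. Wang and Cui [17] removed these restrictions by means of a lemma of Maingé [11]. They pass to the error-free iteration, show that it is bounded, and then give two convergence arguments, according to whether or not the distance to the solution eventually decreases. A step-by-step account is given in [8, Section 2.3]. Related results in Banach and CAT(0) spaces are proved on the same two-case pattern in [1, 16].

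In Section 3 we prove the theorem of Wang and Cui, and hence all four theorems just mentioned, more directly. We keep Maingé's idea of examining the indices at which a decrease fails, but change the test. We ask whether the exact step from the current iterate reduces the squared distance to the solution *by the factor* $1-\alpha_n$. Steps that pass this test need no analysis, since $\sum\alpha_n=\infty$. Steps that fail it satisfy a single inequality, (8) below, which forces them to approach the solution wherever they started. Section 4 applies the same reasoning to the second algorithm of [5], and Section 5 compares the proof with earlier ones. The contribution is the proof, and no priority is claimed for the convergence statements.

## 2 Preliminaries

By Minty's theorem [13], each $J_\beta$ with $\beta>0$ is a single-valued nonexpansive map defined on all of $H$. Since $A$ is maximal monotone,
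$$q\in F\quad\Longleftrightarrow\quad\langle y-q,a\rangle\ge0\ \text{ whenever } a\in Ay. \tag{2}$$
In particular, $F$ is closed and convex. Fix $u\in H$ and write
$$p:=P_Fu,\qquad d:=\|u-p\|,$$
so that $p$ is the only point of $F$ in the closed ball of radius $d$ about $u$.

We use two elementary relations. If $y=J_\beta x$, then $(x-y)/\beta\in Ay$. Hence $\langle y-p,x-y\rangle\ge0$, that is,
$$\|y-p\|^2+\|x-y\|^2\le\|x-p\|^2. \tag{3}$$
If $z=\sum_i t_iw_i$ is a finite convex combination, then expanding $\|(w_i-z)+(z-p)\|^2$ gives
$$\|z-p\|^2+\sum_i t_i\|z-w_i\|^2=\sum_i t_i\|w_i-p\|^2. \tag{4}$$

The first lemma is a standard argument, familiar from Tikhonov regularization and from methods of Haugazeau type (cf. [3]).

**Lemma 1.** *If $a_k\in Ay_k$, $a_k\to0$ and $\limsup_k\|y_k-u\|\le d$, then $y_k\to p$.*

**Proof:** Let $q$ be a weak cluster point of the bounded sequence $\{y_k\}$. For $a\in Ay$, the inequality $\langle y-y_k,a-a_k\rangle\ge0$ gives $\langle y-q,a\rangle\ge0$ in the limit, so $q\in F$ by (2). Weak lower semicontinuity of the norm gives $\|q-u\|\le d$, so $q=p$. Thus $y_k\rightharpoonup p$, and
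$$\|y_k-p\|^2=\|y_k-u\|^2-d^2+2\langle u-p,y_k-p\rangle$$
has upper limit at most $0$. ■

The second lemma does not involve the operator. Its proof ends with the usual iteration of a linear recursion, as in Xu's lemma [18]. A statement about a limit along a set of indices is regarded as true if that set is finite.

**Lemma 2.** *Assume $\sum\alpha_n=\infty$ and either (E1) or (E2). Let $\{x_n\}$ and $\{z_n\}$ be sequences in $H$ with $\|x_{n+1}-z_n\|\le\|e_n\|$. Call the index $n$ **slow** if*
$$\|z_n-p\|^2>(1-\alpha_n)\|x_n-p\|^2. \tag{5}$$
*If $z_n\to p$ along the slow indices, then $x_n\to p$.*

**Proof:** Fix $\varepsilon>0$. Since $e_n\to0$, we have $\|x_{n+1}-p\|\le\varepsilon$ for all large slow $n$. If $n$ is not slow, then $\sqrt{1-\alpha_n}\le1-\alpha_n/2$ gives
$$\|x_{n+1}-p\|\le(1-\alpha_n/2)\|x_n-p\|+\|e_n\|.$$
So the positive parts $s_n:=(\|x_n-p\|-\varepsilon)^+$ and $c_n:=(\|e_n\|-\varepsilon\alpha_n/2)^+$ satisfy
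$$s_{n+1}\le(1-\alpha_n/2)s_n+c_n\quad\text{for all large } n. \tag{6}$$
Either error condition gives $\sum c_n<\infty$, since under (E2) the $c_n$ eventually vanish. As $\prod_{n\ge N}(1-\alpha_n/2)=0$, iterating (6) from any large $N$ yields $\limsup_n s_n\le\sum_{n\ge N}c_n$. Letting $N\to\infty$, we get $\limsup_n\|x_n-p\|\le\varepsilon$. ■

## 3 The generalized proximal point algorithm

**Theorem 1.** *Let $A$ be maximal monotone with $F=A^{-1}(0)\neq\emptyset$, let $u,x_0\in H$, and let $\{x_n\}$ be given by (1). Suppose that*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) (E1) or (E2) holds;*

*(iii) $\liminf\beta_n>0$;*

*(iv) $\liminf\gamma_n>0$.*

*Then $x_n\to P_Fu$ in norm.*

**Proof:** Put $y_n:=J_{\beta_n}x_n$ and $z_n:=\alpha_nu+\lambda_nx_n+\gamma_ny_n=x_{n+1}-e_n$. Apply (4) to $z_n$, discard the term $\lambda_n\|z_n-x_n\|^2$, and then use (3):
$$\begin{aligned}
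\|z_n-p\|^2+\alpha_n\|z_n-u\|^2+\gamma_n\|z_n-y_n\|^2
&\le\alpha_nd^2+\lambda_n\|x_n-p\|^2+\gamma_n\|y_n-p\|^2\\
&\le\alpha_nd^2+(1-\alpha_n)\|x_n-p\|^2-\gamma_n\|x_n-y_n\|^2.
\end{aligned} \tag{7}$$
If $n$ is slow, we combine this with (5) and divide by $\alpha_n$ to obtain
$$\|z_n-u\|^2+\frac{\gamma_n}{\alpha_n}\Big(\|z_n-y_n\|^2+\|x_n-y_n\|^2\Big)\le d^2. \tag{8}$$
Now $\gamma_n/\alpha_n\to\infty$ and $\liminf\beta_n>0$. Hence, along the slow indices,
$$\|z_n-u\|\le d,\qquad z_n-y_n\to0,\qquad Ay_n\ni\frac{x_n-y_n}{\beta_n}\to0.$$
By Lemma 1, $y_n\to p$ along these indices, and so $z_n\to p$ along them too. Lemma 2 gives $x_n\to p$. ■

**Remark 1:** Theorems 1–4 of [5] are special cases. Each assumes (i), (ii), and a condition on $\{\beta_n\}$ that implies (iii). In the first three, $\lambda_n\to0$, so $\gamma_n\to1$. In the fourth, $\liminf\gamma_n=1-\limsup\lambda_n>0$. In particular, the hypotheses
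$$\frac1{\beta_{n+1}}-\frac1{\beta_n}\to0,\qquad\sum_{n=0}^\infty\frac{|\alpha_{n+1}-\alpha_n|}{\beta_{n+1}}<\infty$$
of [5, Theorem 1] are never used, and its hypothesis $\sum\lambda_n<\infty$ serves only to ensure (iv).

**Remark 2:** Conditions (iii) and (iv) were used only to deduce from (8) that $z_n-y_n$ and $(x_n-y_n)/\beta_n$ tend to zero along the slow indices. They can therefore be replaced by
$$\gamma_n>0,\qquad\frac{\alpha_n}{\gamma_n\min\{1,\beta_n^2\}}\to0,$$
which allows both $\beta_n$ and $\gamma_n$ to tend to zero.

## 4 The generalized regularization method

The second algorithm of [5] extends the regularization method of Xu [19]. After shifting the indices of $\{v_n\}$ and $\{\beta_n\}$ by one, it reads
$$v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n+e_n),\qquad n\ge0. \tag{9}$$
Here the resolvent is applied after the convex combination, so we use (3) and (4) in the opposite order.

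**Theorem 2.** *Let $A$ be maximal monotone with $F=A^{-1}(0)\ne\emptyset$, and let $T:H\to H$ be a nonexpansive map that fixes every point of $F$. Let $u,v_0\in H$, and let $\{v_n\}$ be given by (9). If conditions (i)–(iii) of Theorem 1 hold, then $v_n\to P_Fu$ in norm.*

**Proof:** Put $w_n:=\alpha_nu+\lambda_nv_n+\gamma_nTv_n$ and $z_n:=J_{\beta_n}w_n$. Then $\|v_{n+1}-z_n\|\le\|e_n\|$. By (3), (4) and $\|Tv_n-p\|\le\|v_n-p\|$,
$$\|z_n-p\|^2+\|w_n-z_n\|^2\le\|w_n-p\|^2\le\alpha_nd^2+(1-\alpha_n)\|v_n-p\|^2-\alpha_n\|w_n-u\|^2.$$
If $n$ is slow, in the sense of (5) with $v_n$ in place of $x_n$, it follows that
$$\|w_n-u\|^2+\frac1{\alpha_n}\|w_n-z_n\|^2\le d^2.$$
Along the slow indices we therefore have $\limsup\|z_n-u\|\le d$ and $Az_n\ni(w_n-z_n)/\beta_n\to0$. Lemma 1 gives $z_n\to p$ along them, and Lemma 2 gives $v_n\to p$. ■

**Remark 3:** Theorem 2 contains Theorems 5–7 and Corollary 1 of [5]. It needs no limiting condition on $\lambda_n$ or $\gamma_n$, no upper bound on $\beta_n$, and no linearity of $T$. Boikanyo and Moroşanu themselves returned to (9) under other hypotheses in [6, 7].

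## 5 Concluding remarks

Theorems 1 and 2 together recover all the strong convergence theorems of [5]. Theorems 8 and 9 of that paper, on function values and weak convergence, are not considered here.

The proof of Theorem 1 consists of the estimate (7), one weak compactness argument (Lemma 1), and one scalar recursion (Lemma 2). It omits the following parts of the earlier proofs.

- **Boundedness of the iterates**, a preliminary step in both [5] and [17]. A bound is needed only at slow indices, where (8) supplies it.
- **Comparison of different resolvents.** In [5] the resolvent identity is used to estimate $\|x_{n+2}-x_{n+1}\|$, and in [17] $J_{\beta_n}$ is compared with a fixed resolvent. Estimate (7) concerns a single step.
- **Separate treatment of the errors.** In [17] an auxiliary error-free sequence is introduced and compared with $\{x_n\}$ through an additional recursion. Here (8) holds at a slow index regardless of how $x_n$ was produced, and (6) absorbs both kinds of error.
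- **The two convergence arguments of [17] and Maingé's auxiliary index sequence.** Mere decrease of the distance does not identify its limit, which is why the decreasing case needs its own argument there. Decrease by the factor in (5) does identify it.

There are other known ways to shorten proofs of this kind. The lemmas of Saejung and Yotkaew [15] and of He and Yang [10] move the case analysis into a statement about real sequences. A recent lemma in the same spirit, applied in finite dimensions, is [2, Lemma 3.1]. Another known device avoids the cases by writing
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n,$$
with a negative multiple of $\|x_n-y_n\|^2/\alpha_n$ included in $b_n$. That route still has to bound the iterates, remove or estimate the error terms, deal with the possibility that $\limsup b_n$ is infinite, and study a subsequence attaining this upper limit, before it applies Xu's lemma. In the present proof, the test (5) and the term $\alpha_n\|z_n-u\|^2$ retained in (7) make these preparations unnecessary.
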